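\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\PT}{\mathcal{P}_{\mathcal T}}
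\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Implicit Regularization in Matrix Completion via Mirror Descent:\\ Fast Convergence and Entrywise Accuracy\\ with Sample Size Linear in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the trajectory of discrete-time mirror descent on the unregularized empirical risk in matrix completion, using the spectral hypentropy for rectangular matrices and the spectral entropy for positive semidefinite ones. For every incoherent $n\times n'$ matrix of rank $r$, and a sample of size $r(n+n')$ up to logarithmic factors, the iterates follow $r$ scalar recursions, both in spectral norm and entry by entry. The algorithm is not told the rank and uses the same sample at every step. Without noise, the error decays geometrically to a level polynomial in the mirror map parameter. This settles, for matrix completion, a question of Wu and Rebeschini. A thresholded variant has iterates of rank at most $r$ and converges to the target exactly. With Gaussian noise, early stopping gives spectral and entrywise errors proportional to the noise level, for any condition number. If the signal exceeds the noise by a polylogarithmic factor, the Frobenius error matches the oracle error, including the constant. The earlier guarantees of this kind known to us, for convex and non-convex estimators alike, need a sample size at least quadratic in the rank and polynomial in the condition number.
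\end{abstract}

\section{Introduction}
Matrix completion is a basic problem of high-dimensional statistics, with collaborative filtering as its best known application. One observes a random subset of the entries of a rank-$r$ matrix $\X^\star\in\R^{n\times n'}$, $n\le n'$, possibly with noise, and wishes to estimate the rest. The matrix has about $rn'$ degrees of freedom. One therefore hopes for a sample size that is linear in $r$ and insensitive to the condition number $\kappa$ of $\X^\star$.

For noiseless data, methods that promote low rank explicitly achieve this. Nuclear norm minimization needs $\mu rn'$ entries up to logarithms, where $\mu$ is the coherence \cite{CR09,CT10,R11,C15}, and the optimal logarithmic factor is now known \cite{H26,Y26}. Non-convex methods that are given the rank have recently reached comparable sample sizes \cite{CLY26,O26}. With noise the picture is less complete. The bounds available at a linear sample size lose a factor polynomial in the dimension \cite{CP10}, or do not vanish with the noise \cite{KLT11,NW12}. Spectral and entrywise bounds proportional to the noise have been obtained by leave-one-out arguments \cite{MWCC20,CCFMY20}, as has the exact oracle constant after a debiasing step \cite{CFMY19}. These results need many more samples. For instance, \cite{CCFMY20} assumes $\kappa^4\mu^2r^2n\log^3n$ entries in the square case.

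A different line of work removes both the penalty and the rank constraint, and relies on the \emph{implicit} regularization of the algorithm \cite{GWBNS17,LMZ18}. For overparametrized gradient descent in matrix completion, Ma and Fattahi \cite{MF24} prove recovery with a sample size that is a polynomial of high degree in $r$ and $\kappa$. The work closest to ours is that of Wu and Rebeschini \cite{WR21}. They identify the limit of mirror descent and show that it approaches $\X^\star$ at a linear sample size as the mirror map parameter $\beta$ tends to zero. Their error bound decays like $1/\log(1/\beta)$, and it concerns only the limit, for noiseless data. They ask whether a convergence rate and a polynomial dependence on $\beta$ can be proved at a linear sample size. They also point out that each step costs a full singular value decomposition. Related work studies the small-initialization limit of mirror flows \cite{BP26}, the implicit bias of stochastic matrix mirror descent \cite{AGPH26}, and low-rank implementations from a warm start \cite{GK20}.

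\subsection{Our contributions}
Our main result, Theorem \ref{thm:track}, shows that $\mu rn'\operatorname{polylog}(1/\beta)$ random entries make mirror descent behave as if the whole matrix were observed. It holds in spectral norm and entrywise, for a constant step size, and with no lower bound on the singular values of $\X^\star$.

For noiseless data, we deduce that the error is polynomially small in $\beta$ after $O(\kappa\log^2(1/\beta))$ iterations and stays so forever (Theorem \ref{thm:exact}). This answers the question of \cite{WR21} for matrix completion. If singular values of order $\beta$ are discarded, all iterates have rank at most $r$ and converge geometrically to $\X^\star$ itself.

For noisy data, we show that early stopping attains the oracle rate up to logarithms, together with spectral and entrywise bounds (Theorem \ref{thm:noise}). When the smallest singular value is above the noise level by a polylogarithmic factor, mirror descent attains the oracle constant without debiasing. To our knowledge, these guarantees were not available for any polynomial-time estimator of a general incoherent matrix at a sample size linear in $r$.

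The proof does not use leave-one-out sequences or sample splitting. It rests on a moment bound for nested products in which the same sampling mask occurs many times (Proposition \ref{prop:moment}). The use of traces follows Cand\`es and Tao \cite{CT10}, who treated the linear Neumann series of a dual certificate under a stronger incoherence assumption. Our bound also covers the nonlinear terms produced by an iterative algorithm.

\section{Background}
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and largest-entry norms, $\circ$ for the entrywise product, and $\Sy^n$ for the symmetric matrices. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may change between occurrences.

Let $\X^\star=\Um\operatorname{diag}(\sigma_1,\dots,\sigma_r)\V^\top$ be a compact singular value decomposition. We choose units so that $1\ge\sigma_1\ge\dots\ge\sigma_r>0$. We assume only standard incoherence \cite{CR09}: every row of $\Um$ and of $\V$ has squared norm at most
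\[
\rho=\mu r/n .
\]
In the \emph{rectangular case}, each position belongs to $\Omega$ independently with probability $p$. We observe $y_{ij}=X^\star_{ij}+\varsigma g_{ij}$ for $(i,j)\in\Omega$, where the $g_{ij}$ are independent standard Gaussians, and we put $N=n+n'$. In the \emph{positive semidefinite case}, $\X^\star\succeq0$, the same is done for $i\le j$ and extended by symmetry, and $N=n$. Let $\PO$ set the entries outside $\Omega$ to zero, and define
\[
\varepsilon=\sqrt{\rho/p},\qquad \Gm=\frac{\varsigma}{p}\PO\bigl((g_{ij})\bigr),\qquad \nu=\varsigma\sqrt{N/p}.
\]
The \emph{noise level} $\nu$ is the typical order of $\|\Gm\|_2$. We measure errors in the norm
\[
\|\M\|_\rho=\max\bigl\{\|\M\|_2,\ \|\M\|_{\max}/\rho\bigr\}.
\]

The empirical risk is $f(\X)=\frac1{2p}\sum_{(i,j)\in\Omega}(X_{ij}-y_{ij})^2$, and mirror descent is the iteration $\nabla\Phi(\X_{t+1})=\nabla\Phi(\X_t)-\eta\nabla f(\X_t)$. We use the two mirror maps of \cite{WR21}. In the rectangular case, $\X_0=\mathbf 0$ and $\Phi$ is the spectral hypentropy \cite{GHS20}, the sum of $x\operatorname{arcsinh}(x/\beta)-\sqrt{x^2+\beta^2}$ over the singular values $x$. In the positive semidefinite case, $\X_0=\beta\I$ and $\Phi(\X)=\tr(\X\log\X-\X)$. Both algorithms take the form
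\begin{equation}\label{eq:md}
\Y_0=\mathbf 0,\qquad \X_t=\psi(\Y_t),\qquad \Y_{t+1}=\Y_t-\eta\nabla f(\X_t).
\end{equation}
Here $\psi(y)=\beta\sinh y$ acts on singular values in the first case, and $\psi(y)=\beta e^y$ acts on eigenvalues in the second. We call \eqref{eq:md} \emph{plain} mirror descent. \emph{Thresholded} mirror descent replaces $\psi$ by
\[
\widehat\psi(y)=\psi(y)-\psi\bigl(\max\{-2,\min\{y,2\}\}\bigr),
\]
which vanishes on $[-2,2]$ and differs from $\psi$ by at most $e^2\beta$. This modification is in the spirit of singular value thresholding \cite{CCS10}. Neither algorithm uses $r$ or $\mu$.

\section{Algorithmic regularization of mirror descent}
With all entries observed and no noise, mirror descent acts on each singular value separately. To describe this motion, let $\varphi=\psi-\psi(0)$ and
\begin{equation}\label{eq:scalar}
z_0(\lambda)=0,\qquad z_{t+1}(\lambda)=z_t(\lambda)+\eta\bigl(\lambda-\varphi(z_t(\lambda))\bigr).
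\end{equation}
Put $\bar\Y_t=\Um\operatorname{diag}(z_t(\sigma_i))\V^\top$ and $\bar\X_t=\Um\operatorname{diag}(\varphi(z_t(\sigma_i)))\V^\top$, and let
\[
L=\log\frac1\beta,\qquad \omega_t=\frac{1}{1+\eta t}\exp\Bigl(-\frac{\eta\sigma_rt}{64L}\Bigr).
\]

\begin{theorem}[Trajectory]\label{thm:track}
Consider plain or thresholded mirror descent, in either case. Suppose that $0<\eta\le c$, that $T\ge1$ is an integer, and that
\begin{equation}\label{eq:assume}
p\ge C\frac{\mu r}{n}L^{28},\qquad N^4T^2\beta\le c,\qquad \eta T\nu\le cL^{-14}.
\end{equation}
Then $\|\bar\X_t-\X^\star\|_\rho\le CL\omega_t$ for all $t$. With probability at least $1-\beta$, for all $1\le t\le T$,
\begin{equation}\label{eq:track}
\|\X_t-\bar\X_t\|_\rho\le CL^8(\varepsilon\omega_t+\nu)+CN^4t^2\beta
\qquad\text{and}\qquad \|\Y_t-\bar\Y_t\|_2\le1 .
\end{equation}
In particular, $\X_t$ has at most $r$ singular values larger than $e\beta$.
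\end{theorem}

\begin{proof}[Proof sketch]
We expand $\Y_t-\bar\Y_t$ as a formal power series in the centered sampling mask and the noise. Its terms are built from matrix products and entrywise products with the mask. After a contribution of order $\beta$ is set aside, the mask is applied only to products that contain an incoherent factor. In a trace moment of such a term, the occurrences of the mask form a forest on the summation indices. Identifying two occurrences costs a factor $1/p$. In a forest it also forces two indices to coincide, which gains a factor $\rho$. Hence a term of degree $k$ has size $(\varepsilon\operatorname{polylog})^k$, with no further power of $r$.

The coefficients of the series are controlled in a weighted norm. The weights express that a component of size $\lambda$ damps perturbations at rate $\lambda/L$, and they remove the condition number. We truncate the series at degree $O(L)$ and obtain an approximate trajectory. Finally, \eqref{eq:md} is gradient descent on a convex function of $\Y$, as in \cite{CCS10}. Its steps are therefore non-expansive near the approximate trajectory, and the true trajectory stays close. The full proof is in Appendix \ref{app:track}.
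\end{proof}

\textbf{On the mirror map parameter.}
The theorem allows $\beta$ to be an inverse polynomial in $N$ and $T$, so that $L=O(\log(NT))$. The expected sample size $pnn'$ can then be taken to be $\mu rn'\operatorname{polylog}(NT)$. We have not optimized the exponents.

\textbf{On the order in which components are learned.}
The $i$-th singular value of $\bar\X_t$ is at most $\beta e^{\eta\sigma_it}$, and it is at least $\sigma_i/2$ once $\eta t\ge4L/\sigma_i$ (Lemma \ref{lem:scalar}). Around that time, the sampling term $L^8\varepsilon\omega_t$ in \eqref{eq:track} is much smaller than $\sigma_i$. Thus the theorem resolves each scale of the spectrum separately. Comparisons with scalar recursions were used for sparse vectors in \cite{VKR19}, at a sample size quadratic in the sparsity.

\section{The estimation problem}
We now turn Theorem \ref{thm:track} into guarantees for recovering $\X^\star$. Throughout,
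\[
T_0=\bigl\lceil 64L^2/(\eta\sigma_r)\bigr\rceil .
\]

\subsection{Matrix completion without noise}
\begin{theorem}\label{thm:exact}
Let $\varsigma=0$, $0<\eta\le c$, $\beta\le(\eta\sigma_r/N)^{11}$ and $p\ge C\mu rL^{28}/n$. In either case, the following hold with probability at least $1-2\beta$.
\begin{enumerate}
\item For both algorithms and $1\le t\le T_0$, we have $\|\X_t-\X^\star\|_\rho\le CL\omega_t+CN^4t^2\beta$.
\item For plain mirror descent and all $t\ge T_0$, we have $\|\X_t-\X^\star\|_F\le CN^3T_0\sqrt\beta$.
\item For thresholded mirror descent, every iterate has rank at most $r$, and for all $t\ge T_0$,
\[
\|\X_t-\X^\star\|_F\le\exp\bigl(-c\eta\sigma_r(t-T_0)/L\bigr).
\]
\end{enumerate}
\end{theorem}

\textbf{Convergence speed and dependence on $\beta$.}
Take $\sigma_1=1$ and a constant step size. The bound in \cite[Theorem 4]{WR21} certifies accuracy $\epsilon$ only when $\beta$ is exponentially small in $1/\epsilon$, and only as $t\to\infty$. By part 2, it suffices to take $\beta=(\epsilon/(N\kappa))^{O(1)}$ and $O(\kappa\log^2(N\kappa/\epsilon))$ iterations. The sample size then depends polylogarithmically on $1/\epsilon$. Part 3 removes this dependence: one sample of size $\mu rn'\operatorname{polylog}(N\kappa)$ gives exact recovery.

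\textbf{Computational cost.}
The dual iterate $\Y_t$ is supported on $\Omega$. A thresholded step needs only its singular triplets above $2$, and there are at most $r$ of them. The proof also shows that the $(r+1)$-th singular value never exceeds $3/2$. These triplets can therefore be computed by block power iteration, which converges geometrically at a cost of $O(|\Omega|r+Nr^2)$ per pass. Up to logarithms, this is the cost of a gradient step on a rank-$r$ factorization.

\subsection{Matrix completion with noise}
Let $\PT(\M)=\M-(\I-\Um\Um^\top)\M(\I-\V\V^\top)$ be the projection onto the tangent space $\mathcal T$ of the rank-$r$ matrices at $\X^\star$. In the rectangular case, $\mathcal T$ has dimension $d=r(n+n'-r)$. The usual benchmark is the oracle that knows $\mathcal T$ and performs least squares on it \cite{CP10}. Its mean squared error is $\varsigma^2\,\Ex\tr(\PT\PO\PT)^{-1}$, which is at least $\varsigma^2d/p$ by Jensen's inequality.

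\begin{theorem}\label{thm:noise}
There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le c$, $0<\nu\le c_0L^{-14}$, $\beta\le(\eta\nu/N)^5$ and $p\ge C\mu rL^{28}/n$. Set $T=\lfloor c_0/(\eta\nu L^{14})\rfloor$, and consider either algorithm in either case.
\begin{enumerate}
\item With probability at least $1-\beta$,
\[
\|\X_T-\X^\star\|_2\le CL^{15}\nu,\quad
\|\X_T-\X^\star\|_F\le CL^{15}\nu\sqrt r,\quad
\|\X_T-\X^\star\|_{\max}\le CL^{15}\nu\frac{\mu r}{n}.
\]
\item For each $t$ with $2T_0\le t\le T$, with probability at least $1-\beta$,
\[
\|\X_t-\X^\star-\PT(\Gm)\|_\rho\le CL^{22}(\varepsilon+\eta t\nu)\,\nu .
\]
\item Along any sequence of rectangular problems with $L^{44}\mu r/(np)\to0$ and $L^{24}\nu/\sigma_r\to0$,
\[
\frac{\|\X_{2T_0}-\X^\star\|_F^2}{\varsigma^2d/p}\longrightarrow1\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

\textbf{Sample complexity and condition number.}
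Since $\nu^2r$ has the order of $\varsigma^2d/p$, the Frobenius bound in part 1 is the oracle rate up to logarithms. Part 1 does not involve $\sigma_r$ at all, so some singular values may lie below the noise level. In comparison, the spectral and entrywise bounds of \cite{CCFMY20} need a sample size that contains the factor $\kappa^4\mu^2r^2$. They also need $\sigma_r/\nu$ to exceed a polynomial in $\kappa$ and $\mu r$, and the bounds themselves grow with $\kappa$. The oracle constant was obtained in \cite{CFMY19} under conditions of the same kind, by debiasing a penalized estimator. In part 3, the oversampling ratio $np/(\mu r)$ and the signal-to-noise ratio $\sigma_r/\nu$ need only be polylogarithmic.

\section{Conclusion}
We showed that mirror descent for matrix completion follows its fully observed counterpart at a sample size linear in the rank. This gives geometric convergence, an error polynomial in the mirror map parameter, iterates of low numerical rank, and nearly optimal behavior under noise.

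The results have limitations. The powers of the logarithm are large, and in the noiseless case they are worse than those in \cite{H26,Y26,CLY26,O26}. The number of iterations is linear in $\kappa$, and the stopping time in Theorem \ref{thm:noise} uses the noise level. The moment bound relies on uniform sampling of entries, so it does not apply to general sensing operators with a restricted isometry property.

\clearpage
\appendix
\noindent{\LARGE\textbf{Appendix}}
\medskip

\noindent Appendix \ref{app:maps} reduces the two cases to one model and studies the scalar recursion. Appendix \ref{app:moments} proves the moment bound, and Appendix \ref{app:proofs} proves the three theorems. We assume \eqref{eq:assume} throughout. It implies that $L$ is larger than any prescribed absolute constant, and that
\[
1/N\le\rho\le p\le1,\qquad L^{28}\le N,\qquad \log(NT)\le L .
\]

\section{Mirror maps and scalar dynamics}\label{app:maps}
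In the rectangular case, replace each matrix $\M$ by its dilation $\bigl(\begin{smallmatrix}0&\M\\ \M^\top&0\end{smallmatrix}\bigr)\in\Sy^N$. This preserves $\|\cdot\|_\rho$. Since $\psi$ and $\widehat\psi$ are odd, their action on singular values becomes their action on eigenvalues. Enlarge $\Omega$ by also sampling the two diagonal blocks, symmetrically and with probability $p$, with noiseless observations equal to zero. The residual vanishes on these blocks, so the iterates do not change.

In both cases, and for both algorithms, we now have
\begin{equation}\label{eq:model}
\Y_{t+1}=\Y_t+\frac\eta p\PO(\X^\star-\X_t)+\eta\Gm,\qquad \|\X_t-\psi(\Y_t)\|_2\le e^2\beta .
\end{equation}
The indicators $\delta_{ij}=\delta_{ji}$ of $\Omega$ are independent for $i\le j$. The noise is $G_{ij}=\varsigma\chi_{ij}\delta_{ij}g_{ij}/p$, where $\boldsymbol\chi$ is the indicator of the off-diagonal blocks in the rectangular case and the all-ones matrix otherwise. The eigenvalues of $\X^\star$ lie in $\Sigma=[-1,1]$ in the rectangular case and in $\Sigma=[0,1]$ otherwise. The projection $\Pm$ onto the range of $\X^\star$ satisfies $P_{ii}\le\rho$. Also $\bar\Y_t=z_t(\X^\star)$, and $\Y_t$ lies in the space $\Sy_\Omega$ of symmetric matrices supported on $\Omega$.

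We use two standard facts about a scalar function $u$ acting on symmetric matrices \cite{B97}. Its Lipschitz constant in the Frobenius norm is its scalar Lipschitz constant. Its derivative $Du(\Y)$ is, in an eigenbasis of $\Y$, entrywise multiplication by the divided differences of $u$. Since $\psi'$ is positive and convex, a divided difference of $\psi$ lies between $0$ and the mean of $\psi'$ at the two endpoints. Let $\D_l=\operatorname{diag}(\delta_{l1},\dots,\delta_{lN})$. For $\M\in\Sy_\Omega$, the $l$-th row of $\M$ is fixed by $\D_l$, so
\begin{equation}\label{eq:curv}
0\le\langle\M,D\psi(\Y)[\M]\rangle\le\tr\bigl(\M\psi'(\Y)\M\bigr)\le\max_l\|\D_l\psi'(\Y)\D_l\|_2\,\|\M\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $\eta\le1/4$, $\lambda\in\Sigma$ and $z_t=z_t(\lambda)$.
\begin{enumerate}
\item[(a)] $z_t$ has the sign of $\lambda$, $\beta|z_t|\le|\varphi(z_t)|\le|\lambda|$, $\beta e^{|z_t|}\le2|\lambda|+\beta$, and $|z_t|\le2L$.
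\item[(b)] If $\eta t|\lambda|\ge4L$, then $|\varphi(z_t)|\ge|\lambda|/2$. For all $t$, $|\lambda-\varphi(z_t)|\le C|\lambda|e^{-\eta t|\lambda|/(4L)}$.
\item[(c)] $0\le\partial_\lambda z_t\le\min\{2L/|\lambda|,1/\beta\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By oddness and continuity we may take $\lambda>0$. On $[0,\infty)$ the function $\varphi$ is convex, and
\[
\beta z\le\varphi(z)\le\varphi'(z)\le\varphi(z)+\beta,\qquad \beta e^z\le2\varphi(z)+\beta .
\]
On $[0,\varphi^{-1}(\lambda)]$ we have $\eta\varphi'\le1/2$, so the update map is increasing there. Hence $z_t$ increases with $t$ and stays in this interval. This gives (a).

While $\varphi(z_t)<\lambda/2$, each step adds more than $\eta\lambda/2$ to $z_t$. Since $z_t\le2L$, the first claim of (b) follows. Afterwards, by convexity, each step multiplies $\lambda-\varphi(z_t)$ by at most $1-\eta\varphi'(z_t)\le1-\eta\lambda/2$. This gives the second claim.

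For (c), note that $\partial_\lambda z_{t+1}=(1-\eta\varphi'(z_t))\partial_\lambda z_t+\eta$. Since $\varphi(z)\le z\varphi'(z)$, the sequence $z_t/\lambda$ satisfies the same relation with $\ge$ in place of $=$. Hence $0\le\partial_\lambda z_t\le z_t/\lambda$, and (a) applies.
\end{proof}

Let $\bar\E_t=\X^\star-\bar\X_t$. Since $\bar\E_t=\Pm\bar\E_t\Pm$, its entries are at most $\rho\|\bar\E_t\|_2$. By (b) and the inequality $\lambda(1+\tau)e^{-\lambda\tau/(8L)}\le CL$ for $\lambda\in[0,1]$ and $\tau\ge0$,
\begin{equation}\label{eq:pop}
\|\bar\E_t\|_\rho=\|\bar\E_t\|_2\le CL\omega_t .
\end{equation}

\section{Moments of masked products}\label{app:moments}
An \emph{anchor} is a deterministic $N\times N$ matrix $\B=\A\A'^\top$, where $\A$ and $\A'$ have at most $N$ columns, spectral norm at most $1$, and rows of squared norm at most $\rho$. For example, $u(\X^\star)$ is an anchor if $u(0)=0$ and $|u|\le1$ on the spectrum of $\X^\star$.

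We first express the noise through an anchor. Let $h$ be a power of two in $(\rho N/2,\rho N]$. Split $\{1,\dots,N\}$ into $h$ groups of size at most $2N/h$. Let $\A$ be the $N\times h$ membership matrix multiplied by $\sqrt{h/(2N)}$, and let $\mathbf O$ be the normalized Sylvester--Hadamard matrix of order $h$. Then $\A\mathbf O\A^\top$ is an anchor. It equals $\frac{\sqrt h}{2N}\mathbf S$ for a symmetric matrix $\mathbf S$ of signs. Define two \emph{masks} by
\[
(\bXi_1)_{ij}=\frac{\delta_{ij}/p-1}{\varepsilon},\qquad (\bXi_2)_{ij}=\frac{\delta_{ij}g_{ij}S_{ij}}{p\varepsilon}.
\]
The pairs $((\bXi_1)_{ij},(\bXi_2)_{ij})$, $i\le j$, are centered, independent and identically distributed. For $b\ge2$, each coordinate has $b$-th absolute moment at most $b!\,p^{1-b}\varepsilon^{-b}$. Moreover,
\begin{equation}\label{eq:masks}
p^{-1}\PO(\M)=\M+\varepsilon\,\bXi_1\circ\M,\qquad \Gm=\varsigma\varepsilon\,\bXi_2\circ(\boldsymbol\chi\circ\mathbf S).
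\end{equation}

\begin{definition}[Monomials]
A monomial is defined recursively as a finite matrix product, possibly empty, in which each factor is an anchor or has the form $\bXi_a\circ\M$, with $a\in\{1,2\}$ and $\M$ an anchored monomial. A monomial is anchored if at least one of its factors is an anchor. Its degree is the total number of masks in it.
\end{definition}
Thus $\bXi_1\circ((\bXi_1\circ\B)\B')$ is a monomial, while $\bXi_1\circ(\bXi_1\circ\B)$ is not. Transposes of monomials are monomials. We use the random norm
\[
\|\M\|_\Omega=\max\Bigl\{\|\M\|_\rho,\ p^{-1}\max_l\|\D_l\M\D_l\|_2\Bigr\}\le N\|\M\|_2 .
\]

\begin{proposition}\label{prop:moment}
Let $q=\lceil L\rceil$ and $k_0=\lceil2L\rceil$. Every monomial $\M$ of degree $k\le k_0$ satisfies
\[
\bigl(\Ex\|\M\|_2^{2q}\bigr)^{1/(2q)}\le C(CL)^k .
\]
If $\M$ is anchored, the same bound holds for $\|\M\|_\Omega$.
\end{proposition}

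We need two lemmas. The first shows that each coincidence of indices gains a factor $\rho$. The idea of writing such a sum as a product of operators comes from Mingo and Speicher \cite{MS12}.

\begin{lemma}\label{lem:cycle}
Let $\B_1,\dots,\B_v$ be anchors, and partition $\{1,\dots,v\}$ into $v'$ classes. With $i_{v+1}=i_1$,
\[
\Bigl|\sum_i\prod_{a=1}^v(\B_a)_{i_ai_{a+1}}\Bigr|\le N\rho^{\,v-v'},
\]
where the sum runs over all $i\in\{1,\dots,N\}^v$ that are constant on each class.
\end{lemma}
\begin{proof}
Write $\B_a=\A_a\A_a'^\top$ and $\mathbf T_a(j)=\A_{a-1}'^\top\mathbf e_j\mathbf e_j^\top\A_a$, with $\A_0'=\A_v'$. The summand is $\tr\prod_a\mathbf T_a(i_a)$. By the definition of an anchor, $\|\sum_j\mathbf T_a(j)\|_2\le1$, and each of
\[
\mathbf T_a(j),\qquad \sum_j\mathbf T_a(j)\mathbf T_a(j)^\top,\qquad \sum_j\mathbf T_a(j)^\top\mathbf T_a(j)
\]
has spectral norm at most $\rho$.

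If $\{a\}$ is a class, assign to $a$ the operator $\sum_j\mathbf T_a(j)$. Give every other class its own auxiliary copy of $\R^N$. Assign to its first element, its intermediate elements and its last element, respectively, the operators
\[
\sum_j\mathbf T_a(j)\otimes\mathbf e_j^\top,\qquad \sum_j\mathbf T_a(j)\otimes\mathbf e_j\mathbf e_j^\top,\qquad \sum_j\mathbf T_a(j)\otimes\mathbf e_j .
\]
Their norms are at most $\sqrt\rho$, $\rho$ and $\sqrt\rho$. Let the operator at $a$ act as the identity on the auxiliary space of every other class that has elements on both sides of $a$. The auxiliary vectors force equal indices within a class, so the ordered product of these operators is $\sum_i\prod_a\mathbf T_a(i_a)$. A class of size $s$ contributes at most $\rho^{s-1}$ to its norm, and the trace costs a factor of at most $N$.
\end{proof}

\begin{lemma}\label{lem:forest}
Let $\B_1,\dots,\B_v$ be anchors. Consider a multigraph on $\{0,1,\dots,v\}$ with $m$ mask edges, each labelled $\bXi_1$ or $\bXi_2$, and $m'$ equality edges. Suppose that it becomes a forest after deleting at most one edge, and that $m\varepsilon^2\le1$. With $i_{v+1}=i_1$ and $0^0=1$,
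\[
\Bigl|\Ex\sum_{i_0,\dots,i_v}\ \prod_{a=1}^v(\B_a)_{i_ai_{a+1}}\prod_{\text{mask }ab}\bXi_{i_ai_b}\prod_{\text{equality }ab}\mathbf 1\{i_a=i_b\}\Bigr|\le N^4\rho^{m'}(16\sqrt m)^m .
\]
\end{lemma}
\begin{proof}
Summing the product of the factorials of the block sizes over all partitions of an $m$-set into $j$ blocks gives the Lah number
\begin{equation}\label{eq:lah}
\frac{m!}{j!}\binom{m-1}{j-1}\le2^mm^{m-j}.
\end{equation}
Expand the expectation by the moment--cumulant formula, as a sum over partitions of the mask edges. The joint cumulant of a block of size $b$ vanishes unless $b\ge2$ and all its edges carry the same unordered pair of indices. In that case it does not depend on the pair. The formula for cumulants in terms of moments, H\"older's inequality and the left side of \eqref{eq:lah} bound its absolute value by
\[
\sum_{j=1}^b(j-1)!\,\frac{b!}{j!}\binom{b-1}{j-1}p^{j-b}\varepsilon^{-b}\le2^bb!\,p^{1-b}\varepsilon^{-b}=2^bb!\,\rho^{1-b}\varepsilon^{b-2}.
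\]
The indicator that $b$ edges carry the same unordered pair is a sum over their $2^{b-1}$ relative orientations, minus $2^{b-1}-1$ times the indicator that all their endpoints carry the same index. Thus a partition with $j$ blocks yields a linear combination of identifications of vertices, with total absolute coefficient at most $2^m$. Under each identification, the edges of a block become parallel, possibly as loops.

Fix one identification and also contract the equality edges. Let $s$ be the number of components of the original multigraph. The forest assumption gives $v+1\ge m+m'+s-1$. The quotient graph has at most $j$ distinct edges and at most $s$ components, so it has at most $j+s$ vertices. Hence the number $v'$ of classes that meet $\{1,\dots,v\}$ satisfies
\[
v-v'\ge m+m'-j-2 .
\]
We apply Lemma \ref{lem:cycle} and allow a factor $N$ for the index $i_0$. The sum over indices is then at most $N^2\rho^{m+m'-j-2}\le N^4\rho^{m+m'-j}$ in absolute value.

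This proves the lemma if $m=0$. Otherwise $1\le j\le m/2$, and the factor $\rho^{m-j}$ cancels the factor $\rho^{j-m}$ from the cumulants. By \eqref{eq:lah}, the total is at most
\[
N^4\rho^{m'}8^m\sum_{j\le m/2}m^{m-j}\varepsilon^{m-2j}
=N^4\rho^{m'}(8\sqrt m)^m\sum_{j\le m/2}(m\varepsilon^2)^{m/2-j}\le N^4\rho^{m'}(16\sqrt m)^m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moment}]
The empty product is trivial. An entry of any other monomial is a sum over the indices along a path. The edges of the path carry the anchors, and each mask gives a further edge between two vertices of the path.

We claim that the mask edges form a forest, and that for an anchored monomial the two ends of the path lie in different components of this forest. This follows by induction. A matrix product glues forests at single vertices, and an anchor among its factors separates the two ends. Applying a mask to an anchored monomial joins the two ends, which lie in different components.

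Now expand $\tr(\M\M^\top)^q$. This arranges $2q$ paths in a cycle, glued at $2q$ junctions. The $2qk$ mask edges form a forest after deleting at most one of them. Since $2q(k+1)\le CL^2$ and $\varepsilon\le cL^{-14}$, Lemma \ref{lem:forest} applies here and below. It gives $\Ex\|\M\|_2^{2q}\le N^4(CL)^{2qk}$.

If $\M$ is anchored, the mask edges form a forest in which the junctions lie in distinct components. Join the odd junctions by $q-1$ equality edges, and likewise the even ones. The graph is still a forest, so
\[
\Ex\sum_{i,j}M_{ij}^{2q}\le N^4\rho^{2q-2}(CL)^{2qk}\le N^6\rho^{2q}(CL)^{2qk}.
\]
Finally, $\max_l\|\D_l\M\D_l\|_2^{2q}\le\sum_l\tr(\M\D_l\M^\top\D_l)^q$. Substitute $\delta_{li}=p(1+\varepsilon(\bXi_1)_{li})$ at each junction, and let $l$ be the index of the vertex $0$. Each of the resulting $2^{2q}$ terms joins $0$ to some number $s$ of junctions by mask edges, and again the graph is a forest. The expectation is therefore at most
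\[
(2p)^{2q}N^4\max_{0\le s\le2q}\varepsilon^s(CL)^{2qk+s}\le(2p)^{2q}N^4(CL)^{2qk}.
\]
Taking $2q$-th roots and using $N^{1/q}\le e$ completes the proof.
\end{proof}

\section{Proofs}\label{app:proofs}
\subsection{Proof of Theorem \ref{thm:track}}\label{app:track}
The deterministic bound is \eqref{eq:pop}. We prove \eqref{eq:track} in six steps.

\medskip\noindent\textbf{Step 1: Coefficient norms.}
Regard the monomials of degree $k$ as matrix-valued polynomials in the entries of the masks. They span a finite-dimensional space. For $\M$ in this space, let $\tn\M$ be the infimum of $\sum_j|c_j|$ over all representations $\M=\sum_jc_j\M_j$ by monomials of degree $k$ with deterministic coefficients. Let $\tn\M_\circ$ be the same infimum over anchored monomials. Both quantities are convex and homogeneous, so the triangle inequality extends to integrals. By definition,
\[
\tn{\M\M'}\le\tn\M\,\tn{\M'},\qquad \tn{\M\B\M'}_\circ\le\tn\M\,\tn\B_\circ\,\tn{\M'},\qquad \tn{\bXi_a\circ\M}\le\tn\M_\circ .
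\]
Writing $u(\X^\star)=u(0)\I+(u-u(0))(\X^\star)$ shows that $\tn{u(\X^\star)}\le3\sup|u|$. If $u(0)=0$, then $\tn{u(\X^\star)}_\circ\le\|u(\X^\star)\|_2$.

In the rectangular case, $\boldsymbol\chi\circ\B=(\B-\mathbf J\B\mathbf J)/2$ with $\mathbf J=\operatorname{diag}(\I,-\I)$. So in both cases $\tn{\boldsymbol\chi\circ\mathbf S}_\circ\le2N/\sqrt h\le3\sqrt{N/\rho}$, and \eqref{eq:masks} gives $\tn\Gm\le3\nu$.

Define
\[
\theta=\varepsilon+\eta T\nu,\qquad w_t=\frac{\varepsilon\omega_t+\nu}{\theta}+\beta,\qquad \bLa_t=\I+\frac{|\X^\star|}{w_t},
\]
where $|\X^\star|=((\X^\star)^2)^{1/2}$, and
\[
\tn\Hm_t=\sup\bigl\{\tn{\bLa_t^b\,\Hm\,\bLa_t^{b'}}:\ b,b'\ge0,\ b+b'\le1\bigr\}.
\]
By \eqref{eq:assume}, we have $\theta\le cL^{-14}$ and $\eta\sum_{s<T}w_s\le CL$.

\medskip\noindent\textbf{Step 2: The nonlinearity.}
Let $\gamma\in\{\psi,\psi'\}$. It is a combination of $\beta e^y$ and $\beta e^{-y}$ with absolute coefficients summing to one. Let $\Delta_j$ be the simplex $s_0+\dots+s_j=1$, $s_a\ge0$, with total measure $1/j!$. The Dyson expansion
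\[
e^{\Y+\Hm}=e^\Y+\sum_{j\ge1}\int_{\Delta_j}e^{s_0\Y}\Hm e^{s_1\Y}\cdots\Hm e^{s_j\Y}\,ds
\]
defines multilinear maps $\gamma^j_\Y$ with $\gamma(\Y+\Hm)-\gamma(\Y)=\sum_{j\ge1}\gamma_\Y^j[\Hm,\dots,\Hm]$. We claim that
\begin{equation}\label{eq:dyson}
\max\Bigl\{\tn{\gamma^j_{\bar\Y_t}[\Hm_1,\dots,\Hm_j]},\ \tn{(\gamma^j_{\bar\Y_t}-\gamma^j_{\mathbf 0})[\Hm_1,\dots,\Hm_j]}_\circ\Bigr\}\le Cw_t\prod_{a=1}^j\tn{\Hm_a}_t ,
\end{equation}
with $C$ independent of $j$.

By Lemma \ref{lem:scalar}(a) and $w_t\ge\beta$, for $s\in[0,1]$ we can write $(\beta/w_t)^se^{\pm s\bar\Y_t}=\bLa_t^su(\X^\star)$ with $|u|\le2$. Since the $s_a$ sum to one, $\beta$ times the integrand equals
\[
w_t\,u_0(\X^\star)\,(\bLa_t^{s_0}\Hm_1\bLa_t^{s_1})\,u_1(\X^\star)\,(\Hm_2\bLa_t^{s_2})\,u_2(\X^\star)\cdots(\Hm_j\bLa_t^{s_j})\,u_j(\X^\star).
\]
This gives the first bound, with constant $6^{j+1}/j!$. For the second, replace the exponentials by $\I$ one at a time. This writes the difference as $j+1$ products of the same form. In each of them, one factor is $(\beta/w_t)^s(e^{\pm s\bar\Y_t}-\I)$, and the corresponding $u$ vanishes at $0$. So each product is anchored, and the constant is $(j+1)6^{j+1}/j!\le C$.

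\medskip\noindent\textbf{Step 3: The linearized dynamics.}
Suppose that $\Hm_0=\mathbf 0$ and $\Hm_{t+1}=\Hm_t-\eta D\psi(\bar\Y_t)[\Hm_t]+\eta\W_t$, where the $\W_t$ have a common degree. We claim that
\begin{equation}\label{eq:linear}
\max_{t\le T}\tn{\Hm_t}_t\le CL^6\max_{s<T}\frac{\tn{\W_s}}{w_s}.
\end{equation}
In an eigenbasis of $\X^\star$, the operator $D\psi(\bar\Y_t)$ multiplies the entry belonging to the eigenvalues $\lambda,\lambda'$ by
\[
K_t(\lambda,\lambda')=\int_0^1\psi'\bigl(xz_t(\lambda)+(1-x)z_t(\lambda')\bigr)\,dx\in(0,2].
\]
Hence $\Hm_t=\eta\sum_{s<t}\Gamma_{t,s}[\W_s]$, where $\Gamma_{t,s}$ is the multiplier $\prod_{s<i<t}(1-\eta K_i)$.

We have $K_t\ge|\varphi(z_t(\lambda))|/(4L)$. If $\lambda$ and $\lambda'$ have the same sign, this follows from convexity of $\varphi$ on $[0,\infty)$. Otherwise it follows from $|z_t(\lambda)-z_t(\lambda')|\le4L$. Put $R=\eta\sum_{s<i<t}K_i$. By Lemma \ref{lem:scalar}(b) and symmetry,
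\begin{equation}\label{eq:damp}
K_t\ge\frac{|\lambda|}{8L}\ \text{ if }\eta t|\lambda|\ge4L,\qquad\text{and}\qquad R\ge\frac{\max\{|\lambda|,|\lambda'|\}\,\eta(t-s)}{8L}-1 .
\end{equation}

Partition $\Sigma$ into $O(L)$ intervals, namely its intersections with $[-\beta,\beta]$ and with $\pm(2^{j-1}\beta,2^j\beta]$, $j\ge1$. On each such interval $I$, Lemma \ref{lem:scalar}(c) gives $|I|\,|\partial_\lambda z_i|\le2L$. Fix two intervals $I,I'$ that meet the spectrum of $\X^\star$, and let $\ell=\sup\{|\lambda|:\lambda\in I\cup I'\}$. Since $|\psi''|\le\psi'=\psi'''$, on $I\times I'$ we have
\[
|I||\partial_\lambda K_i|\le2LK_i,\qquad |I'||\partial_{\lambda'}K_i|\le2LK_i,\qquad |I||I'||\partial_\lambda\partial_{\lambda'}K_i|\le4L^2K_i .
\]
Differentiating $\Gamma=\Gamma_{t,s}$ and using $\eta K_i\le1/2$, we get
\[
|\Gamma|+|I||\partial_\lambda\Gamma|+|I'||\partial_{\lambda'}\Gamma|+|I||I'||\partial_\lambda\partial_{\lambda'}\Gamma|\le CL^2(1+R)^2e^{-R}\le CL^2m_{t,s}.
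\]
Here $m_{t,s}=1$ if $\ell=\beta$. If $\ell>\beta$, then $\max\{|\lambda|,|\lambda'|\}\ge\ell/2$, and \eqref{eq:damp} allows $m_{t,s}=e^{-\ell\eta(t-s)/(32L)}$.

Apply the fundamental theorem of calculus in each variable. It writes $\Gamma$ on $I\times I'$ as a signed mixture of the products $\mathbf 1\{\lambda\ge x\}\mathbf 1\{\lambda'\ge x'\}$, with total mass at most $CL^2m_{t,s}$. A multiplier $u(\lambda)\tilde u(\lambda')$ sends $\W$ to $u(\X^\star)\W\tilde u(\X^\star)$. So if $\tn{\W_s}\le w_s$ for all $s$, the pair $I,I'$ contributes to $\tn{\Hm_t}_t$ at most
\begin{equation}\label{eq:block}
CL^2\Bigl(1+\frac\ell{w_t}\Bigr)\eta\sum_{s<t}m_{t,s}w_s .
\end{equation}
If $\ell=\beta$, then $\ell\le w_t$ and \eqref{eq:block} is at most $CL^3$. If $\ell>\beta$, then $\ell\ge\sigma_r$. We use $w_s/w_t\le\omega_s/\omega_t$ and split the sum at $s=t/2$:
\[
\frac{\ell\eta}{w_t}\sum_{s<t}m_{t,s}w_s\le\ell\eta\sum_{s<t}e^{-\frac{\ell\eta(t-s)}{64L}}\,\frac{1+\eta t}{1+\eta s}\le CL+CL\,\ell(1+\eta t)e^{-\frac{\ell\eta t}{128L}}\le CL^2 .
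\]
Thus \eqref{eq:block} is at most $CL^4$. Summing over the $O(L^2)$ pairs proves \eqref{eq:linear}.

\medskip\noindent\textbf{Step 4: The formal solution.}
For $\gamma\in\{\psi,\psi'\}$, let
\[
F_t^\gamma(\Hm)=\gamma(\bar\Y_t+\Hm)-\gamma(\bar\Y_t)-\gamma(\Hm)+\gamma(0)\I=\sum_{j\ge1}(\gamma^j_{\bar\Y_t}-\gamma^j_{\mathbf 0})[\Hm,\dots,\Hm].
\]
Define formal power series $\Hm_t(x)=\sum_{k\ge1}x^k\Hm_t^{(k)}$, with symmetric coefficients, by $\Hm_0=\mathbf 0$ and
\begin{equation}\label{eq:formal}
\Hm_{t+1}=\Hm_t-\eta\bigl(\psi(\bar\Y_t+\Hm_t)-\psi(\bar\Y_t)\bigr)+\eta x\Bigl(\varepsilon\,\bXi_1\circ\bigl(\bar\E_t-F_t^\psi(\Hm_t)\bigr)+\Gm\Bigr).
\end{equation}
Write $[x^k]$ for the coefficient of $x^k$, and let $\F_t^{\gamma,k}=[x^k]F_t^\gamma(\Hm_t(x))$. Then $\Hm^{(k)}_t$ solves the recursion of Step 3 with
\[
\W_t^{(1)}=\varepsilon\,\bXi_1\circ\bar\E_t+\Gm,\qquad
\W_t^{(k)}=-\varepsilon\,\bXi_1\circ\F_t^{\psi,k-1}-[x^k]\sum_{j\ge2}\psi^j_{\bar\Y_t}[\Hm_t(x),\dots,\Hm_t(x)]\quad(k\ge2).
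\]
The last expression involves only coefficients of order below $k$. By induction, $\Hm_t^{(k)}$ is a combination of monomials of degree $k$, and $\F_t^{\gamma,k}$ is a combination of anchored ones.

Let $a_k=\max_{t\le T}\tn{\Hm_t^{(k)}}_t$ and $a(x)=\sum_ka_kx^k$. By \eqref{eq:pop}, $\tn{\W_t^{(1)}}\le CL\theta w_t$. Combining \eqref{eq:dyson}, \eqref{eq:linear} and $\varepsilon\le\theta$ gives the coefficientwise inequality
\[
a(x)\le Q\Bigl(L\theta x+\frac{\theta x\,a(x)+a(x)^2}{1-a(x)}\Bigr),\qquad Q=CL^6 .
\]
Set $x_0=1/(16Q^2L\theta)$. If $\sum_{k<m}a_kx_0^k\le1/(8Q)$, then
\[
\sum_{k\le m}a_kx_0^k\le Q\Bigl(\frac1{16Q^2}+\frac87\Bigl(\frac1{128Q^2}+\frac1{64Q^2}\Bigr)\Bigr)\le\frac1{8Q}.
\]
By induction on $m$ and by \eqref{eq:dyson}, we conclude that
\begin{equation}\label{eq:major}
a(x_0)\le\frac1{8Q},\qquad \tn{\F_t^{\gamma,k}}_\circ\le\frac{Cw_t}{Q}\,x_0^{-k}.
\end{equation}

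\medskip\noindent\textbf{Step 5: Truncation.}
By Proposition \ref{prop:moment}, Minkowski's inequality and Markov's inequality, there is an absolute constant $C_1$ with the following property. A fixed $\M$ of degree $k\le k_0$ satisfies $\|\M\|_2\le C_1(C_1L)^k\tn\M$ with probability at least $1-\beta^3$. If it is a combination of anchored monomials, then $\|\M\|_\Omega\le C_1(C_1L)^k\tn\M_\circ$ with the same probability.

Apply this to $\Gm$, to $\Hm_t^{(k)}$, to $\F_t^{\gamma,k}$, and to the anchors $\psi'(\bar\Y_t)-\beta\I$, for $t\le T$ and $k\le k_0$. There are at most $CTL$ such matrices, so all the bounds hold with probability at least $1-\beta$. We work on this event from now on.

Let $\zeta=C_1L/x_0\le CL^{14}\theta\le1/2$. By \eqref{eq:major},
\begin{equation}\label{eq:Fk}
\|\F_t^{\gamma,k}\|_\Omega\le C\zeta^kw_t/Q\le C\zeta^{k-1}\bigl(L^8(\varepsilon\omega_t+\nu)+\beta\bigr).
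\end{equation}
Let $\widetilde\Hm_t(x)=\sum_{k\le k_0}x^k\Hm_t^{(k)}$. For complex $|x|\le2$, we have $\|\widetilde\Hm_t(x)\|_2\le C_1/(8Q)\le1/2$. Put $\widetilde\Hm_t=\widetilde\Hm_t(1)$ and $\widetilde\Y_t=\bar\Y_t+\widetilde\Hm_t$.

Since $\beta e^{\|\bar\Y_t\|_2}\le3$, the entire functions $x\mapsto\gamma(\bar\Y_t+\widetilde\Hm_t(x))$ and $x\mapsto F_t^\gamma(\widetilde\Hm_t(x))$ have spectral norm at most $C$ on $|x|\le2$. By Cauchy's estimate, their Taylor terms of degree at least $k_0$ have total norm at most $C2^{-k_0}\le C\beta$ at $x=1$. Their terms of degree at most $k_0$ agree with those of the formal series. As $\|\gamma(\widetilde\Hm_t)\|_2\le C\beta$, we obtain
\begin{equation}\label{eq:trunc}
\Bigl\|\gamma(\widetilde\Y_t)-\gamma(\bar\Y_t)-\sum_{k\le k_0}\F_t^{\gamma,k}\Bigr\|_2\le C\beta .
\end{equation}
The entries of $\varepsilon\bXi_1$ are bounded by $1/p\le N$. So, for the same reason, $\widetilde\Hm_t$ satisfies \eqref{eq:formal} at $x=1$ up to an error of Frobenius norm $CN^{3/2}\beta$. Add the equation $\bar\Y_{t+1}=\bar\Y_t+\eta\bar\E_t$, and note that
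\[
\X^\star-\psi(\widetilde\Y_t)=\bar\E_t-\bigl(\psi(\widetilde\Y_t)-\psi(\bar\Y_t)\bigr)-\psi(0)\I=\bar\E_t-F_t^\psi(\widetilde\Hm_t)-\psi(\widetilde\Hm_t).
\]
With \eqref{eq:masks}, this gives
\begin{equation}\label{eq:approx}
\widetilde\Y_{t+1}=\mathcal G(\widetilde\Y_t)+\mathbf R_t,\qquad \|\mathbf R_t\|_F\le CN^{3/2}\beta,
\end{equation}
where $\mathcal G(\Y)=\Y+\frac\eta p\PO(\X^\star-\psi(\Y))+\eta\Gm$.

\medskip\noindent\textbf{Step 6: Stability.}
Let $\mathcal B_t\subset\Sy^N$ be the Frobenius ball of radius $p$ around $\widetilde\Y_t$. On $\mathcal B_t$, the maps $\psi$, $\psi'$ and $\widehat\psi$ are $C$-Lipschitz. We have $\|\psi'(\bar\Y_t)\|_\Omega\le C$. So \eqref{eq:Fk} and \eqref{eq:trunc} with $\gamma=\psi'$ give
\begin{equation}\label{eq:smooth}
\frac\eta p\max_l\|\D_l\psi'(\Y)\D_l\|_2\le C\eta+CL^8\theta\le1\qquad\text{for all }\Y\in\mathcal B_t .
\end{equation}
By \eqref{eq:curv}, at every point of $\mathcal B_t\cap\Sy_\Omega$ the derivative of $\mathcal G:\Sy_\Omega\to\Sy_\Omega$ is self-adjoint with spectrum in $[0,1]$. Hence $\mathcal G$ is non-expansive on this convex set.

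Let $\Y'_t=\widetilde\Y_t-\sum_{s<t}\mathbf R_s$. By \eqref{eq:approx}, $\Y'_t\in\Sy_\Omega$ and $\|\Y'_t-\widetilde\Y_t\|_F\le CtN^{3/2}\beta\le p$. As long as $\Y_t\in\mathcal B_t$, comparison with \eqref{eq:model} gives
\begin{align*}
\|\Y_{t+1}-\Y'_{t+1}\|_F&\le\|\Y_t-\Y'_t\|_F+N\|\X_t-\psi(\Y_t)\|_F+N\|\psi(\Y'_t)-\psi(\widetilde\Y_t)\|_F\\
&\le\|\Y_t-\Y'_t\|_F+C(t+1)N^{5/2}\beta .
\end{align*}
By induction and $N^4T^2\beta\le c$, we get
\begin{equation}\label{eq:close}
\|\Y_t-\widetilde\Y_t\|_F\le Ct^2N^{5/2}\beta\le p/2\qquad\text{for all }t\le T .
\end{equation}
In particular $\|\Y_t-\bar\Y_t\|_2\le1$. Combining \eqref{eq:close} with \eqref{eq:trunc} and $\|\cdot\|_\rho\le N\|\cdot\|_2$, we find for $1\le t\le T$ that
\begin{equation}\label{eq:expansion}
\Bigl\|\X_t-\bar\X_t-\sum_{k\le k_0}\F_t^{\psi,k}\Bigr\|_\rho\le CN^4t^2\beta .
\end{equation}
Summing \eqref{eq:Fk} over $k$ proves \eqref{eq:track}. Before dilation, $\bar\Y_t$ has rank at most $r$. By Weyl's inequality, $\Y_t$ therefore has at most $r$ singular values above $1$. This gives the last claim. \qed

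\subsection{Proof of Theorem \ref{thm:exact}}
The assumptions and $L^{28}\le N$ give $N^{10}T_0^4\beta\le c$. So Theorem \ref{thm:track} applies with $T=T_0$, and part 1 follows because $L^8\varepsilon\le1$. Let $\E_t=\X^\star-\X_t$. Since $\omega_{T_0}\le\beta$,
\begin{equation}\label{eq:T0}
\|\E_{T_0}\|_2\le CN^4T_0^2\beta .
\end{equation}

\noindent\textbf{Proof of part 2.}
Let $\Theta(y)=\beta\cosh y$ or $\beta e^y$, so that $\Theta'=\psi$. The function $g(\Y)=\tr\Theta(\Y)-\langle\X^\star,\Y\rangle$ is convex on $\Sy^N$, with gradient $\psi(\Y)-\X^\star$. Plain mirror descent is gradient descent on its restriction to $\Sy_\Omega$, with step size $\eta/p$. Up to a constant factor, $\mathcal D(\Y)=g(\Y)-\inf_{\Sy^N}g$ is the Bregman potential used in \cite{WR21}.

Let $\Y^\star=\varphi^{-1}(\X^\star)$. In the rectangular case $\mathcal D(\Y^\star)=0$. In the positive semidefinite case, $\inf g=\sum_i(\sigma_i-\sigma_i\log(\sigma_i/\beta))$, which gives $\mathcal D(\Y^\star)\le N\beta$. By convexity and \eqref{eq:T0},
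\[
\mathcal D(\Y_{T_0})\le N\beta+\langle\E_{T_0},\Y^\star-\Y_{T_0}\rangle\le N\beta+CNL\|\E_{T_0}\|_2\le CN^6T_0^2\beta .
\]
If $\|\psi(\Y)-\X^\star\|_F\le1$, then $\|\psi'(\Y)\|_2\le3$, and $\nabla g$ is $9$-Lipschitz on the unit ball around $\Y$. A gradient step of size $1/9$ then shows that
\begin{equation}\label{eq:gap}
\|\psi(\Y)-\X^\star\|_F^2\le18\,\mathcal D(\Y).
\end{equation}
Put $R_0=(18\,\mathcal D(\Y_{T_0}))^{1/2}\le CN^3T_0\sqrt\beta\le N^{-2}$. We show by induction that $\|\E_t\|_F\le R_0$ and $\mathcal D(\Y_t)\le\mathcal D(\Y_{T_0})$ for all $t\ge T_0$. For $t=T_0$ this follows from \eqref{eq:T0} and \eqref{eq:gap}.

If the claim holds at time $t$, the next step has length at most $\eta/N$. Every $\Y$ on this step therefore satisfies $\|\psi(\Y)-\X^\star\|_F\le2/N$. The function $\psi'$ is a $1$-Lipschitz function of $\psi$, so $\|\psi'(\Y)-\psi'(\Y_{T_0})\|_F\le3p$. By \eqref{eq:curv} and \eqref{eq:smooth}, the curvature of $g$ along the step is at most $p/\eta+3p\le2p/\eta$. Hence $g$ does not increase, and \eqref{eq:gap} gives $\|\E_{t+1}\|_F\le R_0$.

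\medskip\noindent\textbf{Proof of part 3.}
For $t\le T_0$, the rank bound follows from $\|\Y_t-\bar\Y_t\|_2\le1$.

In the symmetric model, $\PT(\M)=\M-(\I-\Pm)\M(\I-\Pm)$, and $\|\PT\M\|_F^2\le2\|\Pm\M\|_F^2$. Thus $\PT\PO\PT$ is a sum of independent positive semidefinite operators of norm at most $2\rho$, with mean $p\PT$. By the matrix Chernoff inequality \cite{T12}, its smallest eigenvalue on $\mathcal T$ is below $p/2$ with probability at most $N^2e^{-p/(16\rho)}\le\beta$. We exclude this event.

Let $\mathcal U$ be the Frobenius ball of radius $c_1p\sigma_r$ around $\Y_{T_0}$, for a small absolute constant $c_1$. By \eqref{eq:close}, $\mathcal U\subset\mathcal B_{T_0}$. For $\Y\in\mathcal U$, put $\X=\widehat\psi(\Y)$ and $\E=\X^\star-\X$. Since $\|\Y-\bar\Y_{T_0}\|_2\le3/2$, we have $\operatorname{rank}\X\le\operatorname{rank}\X^\star$. By \eqref{eq:T0}, $\|\E\|_F\le Cc_1p\sigma_r$. So the ranks are equal, the nonzero eigenvalues of $\X$ have modulus at least $\sigma_r/2$, and $\widehat\psi$ is smooth on $\mathcal U$. Let $\boldsymbol\Pi$ be the projection onto the range of $\X$, and let $\X^+$ be the pseudoinverse. The identities $\boldsymbol\Pi=\X\X^+$, $\X=\X\X^+\X$ and $(\I-\Pm)\X=-(\I-\Pm)\E$ give
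\begin{equation}\label{eq:tangent}
\|\boldsymbol\Pi-\Pm\|_2\le Cc_1p,\qquad \|\E-\PT\E\|_F\le2\|\E\|_F^2/\sigma_r\le Cc_1p\|\E\|_F .
\end{equation}

Suppose that $\Y_t,\Y_{t+1}\in\mathcal U$, and let $\mathbf Z_t=\PO\E_t$. By \eqref{eq:tangent} and the Chernoff bound, $\|\mathbf Z_t\|_F\ge\frac12\sqrt p\,\|\E_t\|_F$. Consequently,
\[
\|\PT\mathbf Z_t\|_F\|\E_t\|_F\ge\langle\mathbf Z_t,\PT\E_t\rangle\ge\|\mathbf Z_t\|_F^2-Cc_1p\|\mathbf Z_t\|_F\|\E_t\|_F\ge\tfrac14\sqrt p\,\|\mathbf Z_t\|_F\|\E_t\|_F .
\]
Using \eqref{eq:tangent} again, we get $\|\boldsymbol\Pi\mathbf Z_t\|_F\ge\frac18\sqrt p\,\|\mathbf Z_t\|_F$ for every $\Y\in\mathcal U$.

As in Step 3, a divided difference of $\widehat\psi$ on the spectrum of $\Y$ is at least $c\sigma_r/L$ whenever $\widehat\psi$ is nonzero at one of its arguments. All these divided differences lie between $0$ and those of $\psi$. Let $\mathcal J$ be the average of $\frac\eta p\PO D\widehat\psi(\Y)\PO$ over the step from $\Y_t$ to $\Y_{t+1}$. By \eqref{eq:curv} and \eqref{eq:smooth}, its spectrum lies in $[0,1]$. Since $\mathbf Z_{t+1}=\mathbf Z_t-\mathcal J\mathbf Z_t$, we obtain
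\[
\|\mathbf Z_{t+1}\|_F^2\le\|\mathbf Z_t\|_F^2-\langle\mathbf Z_t,\mathcal J\mathbf Z_t\rangle\le(1-c\eta\sigma_r/L)\|\mathbf Z_t\|_F^2 .
\]
Step $t$ has length $\eta\|\mathbf Z_t\|_F/p$. So the steps from time $T_0$ up to and including a first exit from $\mathcal U$ would have total length at most $CL\|\E_{T_0}\|_F/(p\sigma_r)$. By \eqref{eq:T0}, $\|\E_{T_0}\|_F\le cN^{-5}T_0^{-2}$, and so this length is below $c_1p\sigma_r$. Hence the iterates never leave $\mathcal U$. The rank bound follows for all $t$, and the rate follows from $\|\E_t\|_F\le2\|\mathbf Z_t\|_F/\sqrt p$. \qed

\subsection{Proof of Theorem \ref{thm:noise}}
For $c_0$ small enough, \eqref{eq:assume} holds, and $N^4T^2\beta\le(\eta\nu)^3/N\le\varepsilon\nu$.

\medskip\noindent\textbf{Proof of part 1.}
We have $\omega_T\le CL^{14}\nu$, so Theorem \ref{thm:track} gives $\|\X_T-\X^\star\|_\rho\le CL^{15}\nu$. The matrix $\X_T-\X^\star$ has at most $2r$ singular values above $e\beta$. This gives the Frobenius bound.

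\medskip\noindent\textbf{Proof of part 2.}
Apply Appendix \ref{app:track} with $t$ as the horizon, so that $\theta=\varepsilon+\eta t\nu$. Since $\omega_t\le\beta\le\nu$, the bounds \eqref{eq:pop}, \eqref{eq:Fk} and \eqref{eq:expansion} give
\[
\|\X_t-\X^\star-\F_t^{\psi,1}\|_\rho\le CL^{22}\theta\nu .
\]
It remains to identify $\F_t^{\psi,1}=D\psi(\bar\Y_t)[\Hm_t^{(1)}]-\beta\Hm_t^{(1)}$. This matrix lies in $\mathcal T$, because $K_t(0,0)=\beta$.

Write $\mathcal K_s=D\psi(\bar\Y_s)$, which commutes with $\PT$, and let $\M_s=\PT(\mathcal K_s\Hm_s^{(1)}-\Gm)$. The recursion for $\Hm_s^{(1)}$ gives
\[
\M_{s+1}=\M_s-\eta\mathcal K_s\M_s+\PT\Bigl(\eta\mathcal K_s(\varepsilon\,\bXi_1\circ\bar\E_s)+(\mathcal K_{s+1}-\mathcal K_s)\Hm_{s+1}^{(1)}\Bigr).
\]
For $s\ge T_0$ we have $\|\bar\E_s\|_2\le CL\beta$, and hence $|K_{s+1}-K_s|\le CL\beta$ on the spectrum of $\X^\star$. Since $\|\Hm^{(1)}_{s+1}\|_2\le1$, the last term above has Frobenius norm at most $CN^2\beta$. By \eqref{eq:damp}, the eigenvalues of $\mathcal K_s$ on $\mathcal T$ lie in $[\sigma_r/(8L),2]$. Also $\|\Gm\|_2\le CL\nu\le1$, so $\|\M_{T_0}\|_F\le C\sqrt N$. For $t\ge2T_0$, we conclude that
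\[
\|\M_t\|_F\le C\sqrt N\,e^{-\eta\sigma_rT_0/(8L)}+CN^2t\beta\le CN^2t\beta .
\]
Thus $\|\F_t^{\psi,1}-\PT\Gm\|_\rho\le CN^3t\beta\le C\theta\nu$, which proves part 2.

\medskip\noindent\textbf{Proof of part 3.}
Eventually $2T_0\le T$, and $\beta\to0$ because $N\to\infty$. Return to the undilated matrices. By part 2, $\X_{2T_0}-\X^\star-\PT\Gm$ has spectral norm $o(\nu)$ with probability tending to one. It has at most $4r$ singular values above $e\beta$, so its Frobenius norm is $o(\nu\sqrt r)$. Moreover, $\nu^2r\le2\varsigma^2d/p$.

The entries of $\Gm$ are independent and centered, with second moment $\varsigma^2/p$ and fourth moment $3\varsigma^4/p^3$. The projection $\PT$ has trace $d$ and diagonal entries at most $2\rho$. Therefore
\[
\Ex\|\PT\Gm\|_F^2=\frac{\varsigma^2d}{p},\qquad \operatorname{Var}\|\PT\Gm\|_F^2\le\frac{\varsigma^4d}{p^2}\Bigl(2+\frac{6\rho}p\Bigr).
\]
Since $d\to\infty$, Chebyshev's inequality completes the proof. \qed

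\end{document}
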